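# THE STRONG LAW OF LARGE NUMBERS FOR ANNEALING ON A GENERAL STATE SPACE

Claude

*Autonomous unpublished manuscript*

We determine all nondecreasing cooling schemes $\beta_n\to\infty$ which guarantee the strong law of large numbers for simulated annealing on every measurable state space. The energy takes values in $[0,H]$ and vanishes on a set of positive reference measure. The dynamics is ergodic and consists of Gibbs steps or of Metropolis steps with nonnegative definite proposals, and the initial distribution is absolutely continuous. No rate of mixing is assumed. The strong law holds for all such models and all integrable functions if and only if the sequence $2^k\exp(-H\beta_{2^k})$ is a finite union of lacunary subsequences. For $\beta_n=\gamma\log n$ this means $\gamma H<1$. The same condition gives a reweighted strong law at all energy levels. There are arbitrarily slow schemes for which the weak law holds in all these models while the strong law fails in one of them.

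simulated annealing * time-inhomogeneous Markov chains * strong law of large numbers * Dirichlet forms * lacunary sequences

## 1. Introduction

Let $(E,\mathscr E,m)$ be a probability space, let $H>0$, and let $U$ be a measurable *energy function* with

$$0\le U\le H,\qquad Z_\infty:=m[U=0]>0. \tag{1.1}$$

A *cooling scheme* is a nondecreasing sequence $0\le\beta_n\to\infty$. It defines the Gibbs measures $\pi_n:=Z_n^{-1}e^{-\beta_nU}m$. Write $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$. From $\pi_{n+1}\le (Z_n/Z_{n+1})\pi_n$ we get $\|\pi_{n+1}-\pi_n\|\le\log(Z_n/Z_{n+1})$. Hence

$$\sum_n\|\pi_{n+1}-\pi_n\|<\infty, \tag{1.2}$$

and $\pi_n$ converges to $\pi_\infty:=m[\,\cdot\mid U=0]$. If the essential infimum of $U$ is attained only on a null set, then (1.2) fails, and we do not treat that case.

Let $Q_1,\dots,Q_N$ be $m$-reversible transition kernels which are nonnegative definite on $L^2(m)$. Examples are conditional expectations, and reversible kernels with holding probability at least $\frac12$. We assume *ergodicity*: only the constants in $L^2(m)$ are fixed by all the $Q_i$. For each $i$, let $\Pi_i^\beta$ be one of the following.

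- The *Metropolis step* proposes $y$ according to $Q_i(x,\cdot)$ and accepts it with probability $e^{-\beta(U(y)-U(x))^+}$.
- If $Q_i$ is a conditional expectation, the *Gibbs step* is $\Pi_i^\beta u:=Q_i(ue^{-\beta U})/Q_i(e^{-\beta U})$.

We call these data an *annealing model of height $H$*. The algorithm is the Markov chain $(X_n)$ with kernels $P_n:=\Pi_1^{\beta_n}\cdots\Pi_N^{\beta_n}$. For an initial distribution $\mu$, we denote its law by $\mathbb P_\mu$ and the distribution of $X_n$ by $\mu_n$.

The question is whether

$$\lim_{n\to\infty}\frac1n\sum_{i=1}^nf(X_i)=\int f\,\mathrm d\pi_\infty \tag{1.3}$$

holds for $f\in L^1(m)$, in probability (*weak law*) or almost surely (*strong law*). We also consider the reweighted law

$$\lim_{n\to\infty}\frac1n\sum_{i=1}^nf(X_i)\,e^{\beta_iU(X_i)}=\frac1{Z_\infty}\int f\,\mathrm dm . \tag{1.4}$$

It describes the increasingly rare visits to states of positive energy.

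For finite $E$ and $\beta_n=\gamma\log n$, Gantert (1990) proved the weak law for $\gamma<\gamma_0$ and the strong law for $\gamma<\frac12\gamma_0$. Here $1/\gamma_0$ is an upper bound for the oscillation of $U$, obtained from Dobrushin's contraction coefficient. She also showed, with an example of Künsch, that convergence of $\mu_n$ does not imply (1.3). Finer results for finite state spaces are due to Miclo (1995), Hannig, Chong and Kulkarni (2006), Dietz and Sethuraman (2007), and Bouguet and Cloez (2018). Haario and Saksman (1992) studied convergence in law of annealing on general spaces, again by contraction coefficients.

The strong laws which we know for changing kernels on general spaces assume uniform contraction, or drift and minorization conditions. See Atchadé and Fort (2010), Fort, Moulines and Priouret (2011), Gorodetski and Kleptsyn (2023), Laitinen and Vihola (2024), and Lau and Yano (2026). At a fixed temperature none of this is needed, because Birkhoff's theorem applies. Our aim is to find the cooling schemes for which ergodicity alone is still enough.

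Put

$$\alpha_n:=e^{-H\beta_n},\qquad r_k:=2^k\alpha_{2^k}\quad(k=0,1,\dots). \tag{1.5}$$

Call a finite or infinite subsequence *lacunary* if each term is at least twice the preceding one. We show that the strong law holds in every annealing model of height $H$, for all $\mu\ll m$ and all $f\in L^1(m)$, if and only if

$$(r_k)\text{ can be split into finitely many lacunary subsequences.} \tag{1.6}$$

In that case (1.4) also holds almost surely. For $\beta_n=\gamma\log n$, condition (1.6) reads $\gamma<1/H$. In general it is not a growth condition. It allows sudden large drops in temperature, and it excludes some arbitrarily slow schemes. It is reminiscent of the cone condition of Bellow, Jones and Rosenblatt (1990) for moving averages of stationary processes.

Section 2 contains the counterexample and a general law of large numbers for chains which converge in law. Section 3 applies the latter to annealing.

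## 2. Time-inhomogeneous Markov chains without a rate of mixing

We begin with the necessity of (1.6).

**Example.** Assume that (1.6) fails. We construct a Metropolis model on a countable set, with $U\in\{0,H\}$, and a ground state $o$ such that the strong law for $f=1_{\{o\}}$ fails for every initial distribution.

The model is a connected graph with summable vertex weights $m(x)$ and symmetric edge weights $J(x,y)$, where $\sum_yJ(x,y)\le\frac12m(x)$. The proposal is $Q(x,y):=J(x,y)/m(x)$ for $y\ne x$. The normalization of $m$ plays no role.

If $r_k\not\to\infty$, Künsch's argument applies. Join two ground states of weight 1 to a state of energy $H$ and weight 2, by edges of weight $\frac12$. With probability at least $\frac12e^{-r_k}$ the chain stays in one ground state throughout $(2^k,2^{k+1}]$. So even the weak law fails.

Now let $r_k\to\infty$. We claim that for each $M$ there are arbitrarily large indices $k_1<\dots<k_M$ with

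$$r_{k_l}\le 2r_{k_i+1}\qquad(i<l). \tag{2.1}$$

Consider the partial order in which $j$ precedes $k$ if $j<k$ and $r_k\ge2r_j$. A partially ordered set whose antichains have bounded size is a finite union of chains (Dilworth, 1950). So there are arbitrarily large sets of indices, arbitrarily far out, in which $r_k<2r_j$ whenever $j<k$. By Ramsey's theorem, a large enough set of this kind contains $M+1$ indices $j_0<\dots<j_M$ such that $r_k\le2r_{j+1}$ holds either for all their pairs $j<k$ or for none. In the first case we have (2.1). In the second case put $R:=\frac12r_{j_M}$. Then $r_{j_i+1}<R<r_{j_{i+1}}$ for $i<M$. Hence there are $M$ indices $k>j_0$ with $r_k<R\le r_{k+1}$, and these satisfy (2.1).

Take such indices with $k_1\geq1$ and $r_k\ge1$ for $k\ge k_1$. For $p\in(0,1)$ and $\delta:=1/16$, set $c_0:=0$ and

$$t_l:=2^{k_l},\qquad c_l:=\max_{i\le l}\frac1{r_{k_i+1}},\qquad a_l:=\frac{\delta p}{t_l},\qquad b_l:=\delta p\,(c_l-c_{l-1}).$$

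A *trap* consists of a vertex $x$ and, for each $l$ with $b_l>0$, a path $o,y_l,z_l,x$ with edge weights $a_l,b_l,b_l$. Its vertex weights are

$$m(x)=p,\qquad m(y_l)=2(a_l+b_l),\qquad m(z_l)=4b_l .$$

The $z_l$ have energy $H$, and all other vertices have energy 0. Note that $\sum a_l\le2\delta p$ and $\sum b_l\le\delta p$. Let $m(o)=1$. For each $j\ge1$ attach to $o$ one trap with $M=2^j$ and $p=2^{-j}$, whose indices are larger than those of the preceding trap.

Fix a trap and one of its times $t=t_l$. We first show that, from $x$ at any time $s\in[t,2t]$, the chain stays in $T:=\{x\}\cup\{y_i,z_i:i\ge l\}$ until time $2t$ with probability at least $\frac12$. Put $m_n:=e^{-\beta_nU}m$. Start at time $s$ with the measure $m_{s+1}$, and after step $n$ kill the chain with probability $1-(m_{n+1}/m_n)(X_n)$. The surviving mass before step $n$ is then $m_n$. By (2.1), the mass which leaves $T$ in step $n$ is at most

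$$\sum_{i\ge l}a_i+\alpha_t\sum_{i<l}b_i\le\frac{4\delta p}{t}.$$

The total mass killed in $T$ is at most $\sum m(z_i)\le4\delta p$. Since $x$ has mass $p$, the unkilled chain started at $x$ leaves $T$ by time $2t$ with probability at most $8\delta=\frac12$.

Put $b_i':=\alpha_{2t}b_i$, so that $\sum_{i\le l}b_i'\ge\delta p/(2t)$. Up to time $2t$, a move from $y_i$ goes to $z_i$ with probability at least $b_i'/(a_i+b_i')$. A move from $z_i$ goes to $x$ with probability $\frac12$. So if $X_n=o$ and $t\le n<2t$, the chain avoids $o$ throughout $(n,2t]$ with probability at least

$$\frac14\sum_{i\le l}\frac{a_ib_i'}{a_i+b_i'}\ \ge\ \frac18\min\Big(a_l,\sum_{i\le l}b_i'\Big)\ \ge\ \frac{\delta p}{16t}.$$

Let $A_t$ be the event that $o$ is not visited in $(\frac32t,2t]$. A decomposition according to the last visit gives

$$\mathbb P_\mu[A_t\mid X_0,\dots,X_t]\ge\frac{\delta p}{16}\,\mathbb E_\mu\Big[\frac1t\sum_{t<n\le3t/2}1_{\{o\}}(X_n)\,\Big|\,X_0,\dots,X_t\Big].$$

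Suppose that the strong law holds. By dominated convergence for conditional expectations, the last expectation tends to $\frac12\pi_\infty(o)>0$ almost surely. Each trap has $Mp=1$, so the conditional probabilities have an infinite sum over all the times $t$. By Lévy's extension of the Borel–Cantelli lemma, infinitely many $A_t$ occur. This contradicts the strong law.

We now turn to positive results. For the rest of this section, $P_n$ are any transition kernels with mutually equivalent invariant distributions $\pi_n$ satisfying (1.2). Then $\pi_n$ has a limit $\pi_\infty$, and $\bar\pi:=\sup_n\pi_n$ is a finite measure. Let $\langle\cdot,\cdot\rangle_n$ be the scalar product of $L^2(\pi_n)$, and let

$$V_n(u):=\langle u,u\rangle_n-\langle P_nu,P_nu\rangle_n$$

be the mean conditional variance of $u$ after step $n$. By a *form* we mean

$$D(h,u)=\tfrac12\iint(h(x)-h(y))(u(x)-u(y))\,\bar\pi(\mathrm dx)q(x,\mathrm dy),\qquad D(u):=D(u,u),$$

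where $q$ is a bounded nonnegative kernel and $\bar\pi(\mathrm dx)q(x,\mathrm dy)$ is symmetric.

We assume that there are forms $D_n$, a constant $K$ and a nonincreasing sequence $\alpha_n>0$ such that, for all bounded $h$ and $u$,

$$D_n(u)\le KV_n(u),\qquad\langle h,u-P_nu\rangle_n^2\le KD_n(h)V_n(u), \tag{2.2}$$

$$\frac{\alpha_{n+1}}{\alpha_n}D_n(u)\le D_{n+1}(u)\le D_n(u), \tag{2.3}$$

$$D_1(u)=0\ \text{ only if $u$ is $\bar\pi$-a.e. constant.} \tag{2.4}$$

As before, $r_k:=2^k\alpha_{2^k}$. The letter $c$ denotes constants which may change from line to line.

We use an auxiliary Markov chain $Y_0',Y_1,Y_1',Y_2,\dots$ whose marginals are known. The variable $Y_0'$ has law $\pi_1$, and $Y_n$ is drawn from $P_n(Y_{n-1}',\cdot)$. With probability $\min(1,\mathrm d\pi_{n+1}/\mathrm d\pi_n)(Y_n)$ we put $Y_n':=Y_n$. Otherwise there is a *restart* at time $n$, and $Y_n'$ is drawn from the normalized measure $(\pi_{n+1}-\pi_n)^+$. Both $Y_{n-1}'$ and $Y_n$ have law $\pi_n$. A restart at time $n$ has probability $\|\pi_{n+1}-\pi_n\|$. Hence there are almost surely finitely many restarts, and

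$$\|\mathrm{law}(X_n,X_{n+1},\dots)-\mathrm{law}(Y_n,Y_{n+1},\dots)\|\le\|\mu_n-\pi_n\|+\sum_{i\ge n}\|\pi_{i+1}-\pi_i\|. \tag{2.5}$$

The first lemma adapts the maximal inequality of Kipnis and Varadhan (1986). The proof uses the forward–backward martingale method of Lyons and Zheng (1988); see also Wu (1999).

**Lemma 1.** *Assume* (2.2). *Let $u_n$ be bounded functions, and let $g_n\in L^1(\pi_n)$ satisfy $(\int g_nu\,\mathrm d\pi_n)^2\le\kappa_nV_n(u)$ for all bounded $u$. Then, with $c$ depending only on $K$,*

$$\mathbb E\max_{a<j\le b}\Big(\sum_{a<n\le j}g_n(Y_n)\Big)^2\le c\sum_{a<n\le b}\kappa_n, \tag{2.6}$$

$$\mathbb E\max_{a<j\le b}\Big(\sum_{a<n\le j}\big(u_n(Y_n)-u_n(Y'_{n-1})\big)\Big)^2\le c\sum_{a<n\le b}D_n(u_n). \tag{2.7}$$

**Proof.** The variable $u(Y_n)-P_nu(Y'_{n-1})$ has second moment $V_n(u)$. By the Riesz representation theorem, the $L^2$-closure of these variables contains a $\Psi_n$ with

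$$\mathbb E\Psi_n^2\le\kappa_n,\qquad\mathbb E[\Psi_n\mid Y'_{n-1}]=0,\qquad\mathbb E[\Psi_n\mid Y_n]=g_n(Y_n).$$

By the Markov property, the $\Psi_n$ are martingale differences, and the $\Psi_n-g_n(Y_n)$ are martingale differences in reversed time. Both have second moments at most $\kappa_n$. Doob's inequality, applied to each sequence, gives (2.6).

Let $\xi_n:=u_n(Y_n)-u_n(Y'_{n-1})$. We have $V_n(u_n)\le\mathbb E\xi_n^2=2\langle u_n,u_n-P_nu_n\rangle_n$, so (2.2) implies $\mathbb E\xi_n^2\le4KD_n(u_n)$. Moreover $\mathbb E[\xi_nu(Y_n)]=\langle u_n,u-P_nu\rangle_n$. Thus (2.6) applies to $\mathbb E[\xi_n\mid Y_n]$ with $\kappa_n=KD_n(u_n)$. The remainders $\xi_n-\mathbb E[\xi_n\mid Y_n]$ are martingale differences in reversed time, and (2.7) follows. □

Let $\rho\ge\bar\pi$ be a finite measure, and let $0\le\varphi\le1$. A form $B$ can be written as $B(h,u)=\langle Ah,u\rangle_\rho$, where $-A$ generates a $\rho$-reversible jump process with bounded rates. Its *resolvent* $R:=(I+A)^{-1}$ is therefore a $\rho$-reversible transition kernel. The function $h:=R\varphi$ takes values in $[0,1]$. With $\Gamma(u):=\|\varphi-u\|_\rho^2+B(u)$, it satisfies

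$$\langle\varphi-h,u\rangle_\rho=B(h,u),\qquad\Gamma(u)\ge\Gamma(h)+\|u-h\|_\rho^2\qquad(u\in L^2(\rho)). \tag{2.8}$$

**Lemma 2.** *Let $B_1\le\dots\le B_M$ be forms with $B_1+\dots+B_i\le CB_i$ for all $i$. Let $R_i$ be their resolvents and $h_i:=R_i\varphi$. Then, with $c$ depending only on $C$,*

$$\big\|\max_i|h_i-h_1|\big\|_\rho^2\le c\Big(\sum_iB_i(h_i)+\sum_{i\ge2}\|h_i-h_{i-1}\|_\rho^2\Big).$$

**Proof.** Dividing $\rho$ and the forms by a constant, we may assume $\rho(E)=1$. Let $\Theta$ denote the expression in brackets. Let $W_0,\dots,W_M$ be the Markov chain with initial law $\rho$ and kernels $R_i$. By the spectral theorem,

$$\tilde B_i(u):=\langle u,u-R_iu\rangle_\rho=\|u-R_iu\|_\rho^2+B_i(R_iu)\le\min\{B_i(u),\ \|u\|_\rho^2-\|R_iu\|_\rho^2\}.$$

So $W$ satisfies (2.2) with the forms $\tilde B_i$ and $K=1$, and it has no restarts.

Put $d_i:=h_i-h_{i-1}$. By (2.8),

$$\langle d_i,u\rangle_\rho=\langle d_i,u-R_iu\rangle_\rho+B_{i-1}(h_{i-1},R_iu)-B_i(h_i,R_iu).$$

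Since $B_{i-1}\le B_i$, this gives

$$\langle d_i,u\rangle_\rho^2\le3\big(\|d_i\|_\rho^2+B_{i-1}(h_{i-1})+B_i(h_i)\big)\tilde B_i(u).$$

Also $\tilde B_i(h_{i-1})\le2B_i(h_i)+2\|d_i\|_\rho^2$. Now write

$$h_i(W_i)-h_{i-1}(W_{i-1})=d_i(W_i)+\big(h_{i-1}(W_i)-h_{i-1}(W_{i-1})\big).$$

Lemma 1 yields $\mathbb E\max_i(h_i(W_i)-h_1(W_1))^2\le c\Theta$. By (2.7) again,

$$\sum_i\mathbb E\big(h_i(W_i)-h_i(W_0)\big)^2\le c\sum_i\sum_{l\le i}B_l(h_i)\le c\Theta .$$

Hence $\mathbb E\max_i(h_i(W_0)-h_1(W_0))^2\le c\Theta$. □

**Theorem 1.** *Let the $\pi_n$ be mutually equivalent, assume* (1.2) *and* (2.2)–(2.4), *and let $\mu$ be such that $\|\mu_n-\pi_\infty\|\to0$. Let $\nu\ll\bar\pi$ be a finite measure and $f\in L^1(\bar\pi)$. If $r_k\to\infty$, then*

$$\frac1n\sum_{i=1}^n\frac{\mathrm d\nu}{\mathrm d\pi_i}(X_i)\to\nu(E),\qquad\frac1n\sum_{i=1}^nf(X_i)\to\int f\,\mathrm d\pi_\infty \tag{2.9}$$

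*in probability. If* (1.6) *holds, then* (2.9) *holds $\mathbb P_\mu$-almost surely.*

**Proof.** We take finite versions of all functions. By (2.5), it is enough to prove the assertions for $(Y_n)$. Write $S_n(\nu):=\sum_{i\le n}(\mathrm d\nu/\mathrm d\pi_i)(Y_i)$, and put

$$\underline\pi_a:=\inf_{n\ge a}\pi_n,\qquad\bar\pi_a:=\sup_{n\ge a}\pi_n .$$

For $f\ge0$, the sum $\sum_{i\le n}f(Y_i)$ lies between $S_n(f\underline\pi_a)$ and $S_n(f\bar\pi_a)$, up to the first $a$ terms. By (1.2) and dominated convergence, the masses of both measures tend to $\int f\,\mathrm d\pi_\infty$ as $a\to\infty$. So it suffices to prove $S_n(\nu)/n\to\nu(E)$.

*Step 1. The weak law.* For bounded $h$, regard $\Lambda_h:=D_1(h,\cdot)$ as a signed measure. By (2.2) and (2.3), $\Lambda_h(u)^2\le KD_1(h)(\alpha_1/\alpha_n)V_n(u)$. So (2.6) gives $\mathbb ES_n(\Lambda_h)^2=O(n/\alpha_n)=o(n^2)$.

By (2.4) and the Hahn–Banach theorem, the $\Lambda_h$ are dense in variation among the signed measures $\Lambda\ll\bar\pi$ of mass zero. Since $\mathbb E|S_n(\Lambda)|\le n|\Lambda|(E)$, we get $S_n(\Lambda)/n\to0$ in $L^1$ for all of them. Take $\Lambda=\nu-\nu(E)\pi_\infty$, and note that $\mathbb E|S_n(\pi_\infty)-n|\le2\sum_{i\le n}\|\pi_i-\pi_\infty\|=o(n)$.

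*Step 2. An energy estimate.* From now on, let $(r_k)$ be the union of $L$ lacunary subsequences. Then $r_k\to\infty$, every strictly decreasing subsequence has at most $L$ terms, and

$$\sum_{j:\,r_j\le r_k}r_j\le2Lr_k. \tag{2.10}$$

Put $\rho:=\nu+\bar\pi$ and $\varphi:=\mathrm d\nu/\mathrm d\rho$. This choice lets us treat an arbitrary finite measure by $L^2$ methods. For the forms $B_k:=2^kD_{2^k}$, condition (2.3) gives

$$\frac{r_k}{r_j}B_j\le B_k\le2^{k-j}B_j\qquad(j<k). \tag{2.11}$$

Let $h_k$ and $\Gamma_k$ belong to $B_k$ as in (2.8). Put $e_k:=B_k(h_k)$ and $F_k:=\Gamma_k(h_k)\in[0,\|\varphi\|_\rho^2]$.

If $j<k$ and $r_k\ge2r_j$, then $F_j\le\Gamma_j(h_k)\le F_k-\frac12e_k$. Summing along each lacunary subsequence, we obtain

$$\sum_ke_k<\infty .$$

This is a square function estimate in the spirit of Stein (1970). Next, (2.8) and $B_{k+1}\le2B_k$ give

$$\|h_{k+1}-h_k\|_\rho^2\le\Gamma_{k+1}(h_k)-F_{k+1}\le F_k-F_{k+1}+e_k .$$

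Hence the numbers $\varepsilon_k:=e_k+\|h_{k+1}-h_k\|_\rho^2$ are summable, and $F_{k+1}-F_k\le e_k$. If $j<k$ and $r_j\le r_k$, then $B_j\le B_k$, and so

$$\|h_k-h_j\|_\rho^2\le\Gamma_j(h_k)-F_j\le F_k-F_j\le e_j+\dots+e_{k-1}. \tag{2.12}$$

Finally, $B_0(h_k)\le r_0e_k/r_k\to0$, so by (2.4) all weak limit points of $(h_k)$ in $L^2(\rho)$ are constant. Since $\int h_k\,\mathrm d\rho=\nu(E)$, the weak limit is $\bar\varphi:=\nu(E)/\rho(E)$. The convergence holds in norm, because $\|h_k\|_\rho^2\le\langle\varphi,h_k\rangle_\rho\to\|\bar\varphi\|_\rho^2$.

*Step 3. The variables $y_k:=h_k(Y_{2^k})$ converge almost surely.* Put $I_k:=(2^k,2^{k+1}]$, and note that $\sum_{n\in I_k}D_n\le B_k$. Let $G_a$ be the event that there is no restart from time $2^a$ on. By (2.7) and $\pi_n\le\rho$,

$$\mathbb E\Big[\max_{n\in I_k}(h_k(Y_n)-y_k)^2;G_k\Big]\le ce_k,\qquad\mathbb E\big[(y_{k+1}-y_k)^2;G_k\big]\le c\varepsilon_k. \tag{2.13}$$

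Suppose that $r_a,\dots,r_b$ has no strictly decreasing subsequence with more than $\ell$ terms. We claim that

$$\mathbb E\Big[\max_{a\le k\le b}(y_k-y_a)^2;G_a\Big]\le c_\ell\sum_{k=a}^b\varepsilon_k, \tag{2.14}$$

where $c_\ell$ depends only on $\ell$, $K$ and $L$.

Call $k\in[a,b]$ a *record* if $r_k\ge r_j$ for all $j\in[a,k]$. For a record $k$, (2.10) and (2.11) give $B_a+\dots+B_k\le2LB_k$. So (2.7) implies

$$\mathbb E\big[(y_k-h_k(Y_{2^a}))^2;G_a\big]\le ce_k .$$

The forms $B_k$ at the records satisfy the assumptions of Lemma 2 with $C=2L$. That lemma and (2.12) give

$$\mathbb E\max_{k\text{ record}}\big(h_k(Y_{2^a})-y_a\big)^2\le c\sum_{k=a}^be_k .$$

These two bounds prove (2.14) with the maximum restricted to records. If $\ell=1$, every index is a record.

If $\ell>1$, split the non-records into maximal intervals $[a',b']$. Each is preceded by a record $a'-1$ whose value exceeds all of $r_{a'},\dots,r_{b'}$. By induction, (2.14) holds on $[a',b']$ with $c_{\ell-1}$. For $k\in[a',b']$ write

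$$y_k-y_a=(y_k-y_{a'})+(y_{a'}-y_{a'-1})+(y_{a'-1}-y_a).$$

The last term is covered by the bound for records. For the first two, we bound the maximum over the intervals by the sum, and use the induction hypothesis and (2.13). Since the intervals are disjoint, (2.14) follows.

Take $\ell=L$ and let $b\to\infty$. Since $\mathbb P[G_a]\to1$ and $\sum\varepsilon_k<\infty$, the sequence $(y_k)$ is almost surely Cauchy. By Step 2 its limit is $\bar\varphi$. Together with (2.13) this shows

$$\max_{n\in I_k}|h_k(Y_n)-\bar\varphi|\to0\quad\text{almost surely.} \tag{2.15}$$

*Step 4. The strong law.* Put $w_i:=\mathrm d\rho/\mathrm d\pi_i\ge1$, so that $S_n(\rho)\ge n$. For $i\in I_k$ decompose

$$(\varphi-\bar\varphi)w_i=(\varphi-h_{k+1})w_i+(h_{k+1}-h_k)w_i+(h_k-\bar\varphi)w_i .$$

We evaluate at $Y_i$ and sum over $2\le i\le n$.

Call the first term $g_i$. By (2.8), (2.3) and (2.2),

$$\Big(\int g_iu\,\mathrm d\pi_i\Big)^2=B_{k+1}(h_{k+1},u)^2\le2^{k+1}Ke_{k+1}V_i(u).$$

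By (2.6), the largest partial sum of the $g_i(Y_i)$ within $I_k$, taken in absolute value and divided by $2^k$, has second moment at most $ce_{k+1}$. These bounds are summable, so the first terms contribute $o(n)$ almost surely.

The variable $2^{-k}\sum_{i\in I_k}((h_{k+1}-h_k)^2w_i)(Y_i)$ has mean at most $\varepsilon_k$, so it tends to 0 almost surely. By the Cauchy–Schwarz inequality, the second terms contribute $o(\sqrt{nS_n(\rho)})$. By (2.15), the third terms contribute $o(S_n(\rho))$.

Thus $S_n(\nu)/S_n(\rho)\to\bar\varphi$, that is,

$$S_n(\nu)/S_n(\bar\pi)\to\nu(E)/\bar\pi(E)\quad\text{almost surely.}$$

Apply this to $\underline\pi_a$ and $\bar\pi_a$. Up to the first $a$ terms we have $S_n(\underline\pi_a)\le n\le S_n(\bar\pi_a)$. Letting $a\to\infty$ gives $n/S_n(\bar\pi)\to1/\bar\pi(E)$, and hence $S_n(\nu)/n\to\nu(E)$. □

## 3. Application to annealing

Consider an annealing model of height $H$, with $\alpha_n=e^{-H\beta_n}$. We first check (2.2)–(2.4).

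Each $\Pi_i^\beta$ is reversible and nonnegative definite for $e^{-\beta U}m$. For a Gibbs step this holds because it is a conditional expectation. For a Metropolis step, put $u_s:=u1_{\{e^{-\beta U}>s\}}$. The accepted moves contribute $\int_0^1\langle u_s,Q_iu_s\rangle_m\,\mathrm ds\ge0$ to $\int u\,(\Pi_i^\beta u)\,e^{-\beta U}\mathrm dm$, and the rejected moves also contribute a nonnegative amount.

The form $D^{i,\beta}(u):=\int u(u-\Pi_i^\beta u)e^{-\beta U}\mathrm dm$ equals

$$\tfrac12\iint(u(x)-u(y))^2e^{-\beta\max(U(x),U(y))}m(\mathrm dx)Q_i(x,\mathrm dy)\qquad\text{or}\qquad\min_{v=Q_iv}\int(u-v)^2e^{-\beta U}\mathrm dm$$

for a Metropolis or a Gibbs step, respectively. In both cases $D^{i,\beta}$ decreases and $e^{H\beta}D^{i,\beta}$ increases with $\beta$. Hence $D_n:=\sum_iD^{i,\beta_n}$ satisfies (2.3), and ergodicity gives (2.4).

For (2.2) we use an estimate familiar from alternating projections. Fix $n$, write $d_i:=D^{i,\beta_n}/Z_n$, and put $u_N:=u$, $u_{i-1}:=\Pi_i^{\beta_n}u_i$. Since the spectrum of $\Pi_i^{\beta_n}$ lies in $[0,1]$,

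$$\|u_i-u_{i-1}\|_n^2\le d_i(u_i)\le\|u_i\|_n^2-\|u_{i-1}\|_n^2 .$$

Therefore $\sum_id_i(u_i)\le V_n(u)$ and $\|u-u_i\|_n^2\le NV_n(u)$. It follows that

$$\langle h,u-P_nu\rangle_n^2=\Big(\sum_id_i(h,u_i)\Big)^2\le V_n(u)\sum_id_i(h),$$

$$\sum_id_i(u)\le2\sum_i\big(d_i(u_i)+\|u-u_i\|_n^2\big)\le4N^2V_n(u).$$

Since $Z_\infty\le Z_n\le1$, we obtain (2.2).

It remains to prove convergence in law. Entropy estimates for annealing go back to Holley and Stroock (1988), where they are combined with Sobolev inequalities. No such inequality is available here. We use instead the entropy production along a path, as in Seifert (2005).

**Proposition.** *In an annealing model of height $H$, assume*

$$\liminf_{n\to\infty}\frac{\beta_n}{\log n}<\frac1H. \tag{3.1}$$

*Then $\|\mu_n-\pi_\infty\|\to0$ for every $\mu\ll m$.*

**Proof.** Call a distribution *regular* if its density with respect to $m$ is bounded above and bounded away from 0. Each $P_n$ preserves regularity. We show that

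$$\|\mu_n-\tilde\mu_n\|\to0\quad\text{for regular initial distributions }\mu,\tilde\mu. \tag{3.2}$$

This is enough. Indeed, (3.1) is preserved by shifts of the scheme, so we may start at time $a$ with the distributions $\mu_a$ and $\pi_{a+1}$. Then (3.2) gives $\limsup\|\mu_n-\pi_n\|\le\sum_{i>a}\|\pi_{i+1}-\pi_i\|$ for every $a$. A general $\mu\ll m$ is a limit in variation of regular ones.

*Step 1. The entropy production is $o(\beta_n)$.* Put

$$v_n:=\frac{\mathrm d\mu_n}{\mathrm d\pi_n},\qquad v_n':=\frac{\mathrm d\mu_{n-1}}{\mathrm d\pi_n},\qquad\sigma_n:=\log\frac{v_n'(X_{n-1})}{v_n(X_n)},\qquad s_n:=\mathbb E_\mu\sigma_n .$$

The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives

$$s_n\ge\iint\Big(\sqrt{v_n'(x)}-\sqrt{v_n(y)}\Big)^2\pi_n(\mathrm dx)P_n(x,\mathrm dy)\ge V_n(\sqrt{v_n}). \tag{3.3}$$

Let $\Phi_n:=\int(\log(\mathrm d\mu_n/\mathrm dm)+\beta_nU)\,\mathrm d\mu_n$, so that $\Phi_n\ge\beta_n\int U\mathrm d\mu_n\ge0$. As soon as $\beta_{n-1}>0$,

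$$s_n=\Phi_{n-1}+(\beta_n-\beta_{n-1})\int U\,\mathrm d\mu_{n-1}-\Phi_n\le\beta_n\Big(\frac{\Phi_{n-1}}{\beta_{n-1}}-\frac{\Phi_n}{\beta_n}\Big).$$

So $s_n/\beta_n$ is eventually summable, and Kronecker's lemma gives $\sum_{i\le n}s_i=o(\beta_n)$.

*Step 2. A change of measure.* Let $a<t$ and $\Sigma:=\sigma_{a+1}+\dots+\sigma_t$. Then

$$\frac{e^{-\Sigma}}{v_t(X_t)}=\frac{\mathrm d\pi_{a+1}}{\mathrm d\mu_a}(X_a)\prod_{a<n<t}\frac{\mathrm d\pi_{n+1}}{\mathrm d\pi_n}(X_n).$$

In particular $\mathbb E_\mu e^{-\Sigma}=1$. By Pinsker's inequality, $\mathbb E_\mu\Sigma^-\le\mathbb E_\mu(e^{-\Sigma}-1)^+\le(\frac12\mathbb E_\mu\Sigma)^{1/2}$. Hence

$$\mathbb E_\mu|\Sigma|\le\mathbb E_\mu\Sigma+(2\mathbb E_\mu\Sigma)^{1/2}. \tag{3.4}$$

Each factor $\mathrm d\pi_{n+1}/\mathrm d\pi_n$ is at most $Z_n/Z_{n+1}$ times the probability $\min(1,\mathrm d\pi_{n+1}/\mathrm d\pi_n)$ of no restart. So for $\psi\ge0$,

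$$\mathbb E_\mu\Big[\psi(X_a,\dots,X_t)\frac{e^{-\Sigma}}{v_t(X_t)}\Big]\le\frac1{Z_\infty}\,\mathbb E\big[\psi(Y_a',Y_{a+1},\dots,Y_t);\ \text{no restart in }(a,t)\big]. \tag{3.5}$$

*Step 3. Choice of times.* Quantities for $\tilde\mu$ carry a tilde. Put $t_0:=0$, and for $k\ge1$ let $t_k$ minimize $s_n+\tilde s_n$ over $2^{k-1}<n\le2^k$. Put

$$\eta_k:=2^k(s_{t_k}+\tilde s_{t_k}),\qquad\Sigma_k:=\sum_{t_{k-1}<n\le t_k}\sigma_n .$$

By (3.1) there are numbers $0<b'<b<\log2$ and infinitely many $M$ with $H\beta_{2^M}\le b'M$. Along these $M$, Step 1 and (3.4) give

$$\sum_{k\le M}\big(\eta_k+\mathbb E_\mu|\Sigma_k|+\mathbb E_{\tilde\mu}|\tilde\Sigma_k|\big)=o(M).$$

We use the one-sided Hardy–Littlewood inequality twice. It states that, for $x_1,\dots,x_M\ge0$, at most $\lambda^{-1}\sum x_j$ indices $k\le M$ satisfy $x_j+\dots+x_k>\lambda(k-j+1)$ for some $j\le k$.

First take $x_j:=H(\beta_{2^j}-\beta_{2^{j-1}})$ and $\lambda:=b$. Then at least $(1-b'/b)M$ indices $k\le M$ satisfy

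$$\alpha_{2^j}\le e^{b(k-j)}\alpha_{2^k}\qquad(0\le j\le k). \tag{3.6}$$

Next put $\theta:=e^b/2<1$, choose $\lambda>0$ with $e^\lambda\theta<1$, and let

$$A_k:=\{|\Sigma_j|+\dots+|\Sigma_k|\le\lambda(k-j+1)\text{ for all }1\le j\le k\}.$$

With $x_j:=|\Sigma_j|$ we get $\sum_{k\le M}\mathbb P_\mu[A_k^c]=o(M)$, and likewise for $\tilde\mu$. So there is a sequence of indices $k\to\infty$ satisfying (3.6) along which

$$\eta_k+\mathbb P_\mu[A_k^c]+\mathbb P_{\tilde\mu}[\tilde A_k^c]\to0 .$$

*Step 4. The density is almost constant along the path.* Take such a $k$, and put $t:=t_k$ and $g:=\sqrt{v_t}$. For $1\le j\le k$, we get from (2.3), (3.6), (2.2) and (3.3)

$$\sum_{t_{j-1}<n\le t_j}D_n(g)\le2^je^{b(k-j+2)}D_t(g)\le4K\theta^{k-j}\eta_k .$$

Let $\xi_j:=(g(X_{t_j})-g(X_{t_{j-1}}))/g(X_t)$. By (3.5) with $a=t_{j-1}$, and by (2.7),

$$\mathbb E_\mu[\xi_j^2;A_k]\le e^{\lambda(k-j+1)}\,\mathbb E_\mu\big[\xi_j^2e^{-(\Sigma_j+\dots+\Sigma_k)}\big]\le c(e^\lambda\theta)^{k-j}\eta_k .$$

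Since $\sum_j\xi_j=1-g(X_0)/g(X_t)$, Minkowski's inequality shows that $v_t(X_0)/v_t(X_t)\to1$ in $\mathbb P_\mu$-probability along our sequence. The same holds for $\tilde v_t$, because $\mathbb P_\mu$ and $\mathbb P_{\tilde\mu}$ are equivalent.

*Step 5. Proof of* (3.2). Put $q_n:=\mathrm d\tilde\mu_n/\mathrm d\mu_n=\tilde v_n/v_n$. Then

$$q_n(X_n)=\mathbb E_\mu[q_0(X_0)\mid X_n,X_{n+1},\dots]$$

is a bounded reversed martingale. Call its limit $q_\infty$. By Step 4, $q_t(X_0)\to q_\infty$ in probability along our sequence, so $q_\infty$ is almost surely a function of $X_0$. It is also measurable with respect to $X_1,X_2,\dots$. By the Markov property, $q_\infty=\mathbb E_\mu[q_\infty\mid X_0,X_1]=u(X_1)$ for some bounded $u$.

Since $u(X_1)$ is determined by $X_0$, we have $V_1(u)=0$. By (2.2) and (2.4), $u$ is constant. Hence $q_\infty=1$, and $\|\mu_n-\tilde\mu_n\|=\frac12\mathbb E_\mu|q_n(X_n)-1|\to0$. □

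We can now state the main result.

**Theorem 2.** *Fix $H>0$ and a nondecreasing cooling scheme $\beta_n\to\infty$, and let $r_k=2^k\exp(-H\beta_{2^k})$.*

(a) *If $(r_k)$ is a finite union of lacunary subsequences, then* (1.3) *and* (1.4) *hold $\mathbb P_\mu$-almost surely in every annealing model of height $H$, for every $\mu\ll m$ and every $f\in L^1(m)$.*

(b) *Otherwise there is a Metropolis model of height $H$ on a countable set in which the strong law fails for the indicator of one ground state, for every initial distribution.*

(c) *If $r_k\to\infty$ and* (3.1) *holds, then* (1.3) *and* (1.4) *hold in probability, for the same models, $\mu$ and $f$ as in* (a).

**Proof.** Part (b) is the Example. If $(r_k)$ is a union of $L$ lacunary subsequences, then $r_k\to\infty$ and $\max_{k\le M}r_k\ge c2^{M/L}$ for some $c>0$ and all $M$. So $r_k\ge c2^{k/L}$ for infinitely many $k$, which implies (3.1).

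In cases (a) and (c) the Proposition therefore applies, and so does Theorem 1. Since $\bar\pi\le m/Z_\infty$, this gives (1.3). For $f\ge0$ and $\nu:=fm$ we have $\mathrm d\nu/\mathrm d\pi_n=Z_nfe^{\beta_nU}$. As $Z_n\to Z_\infty$, we obtain (1.4). □

For $\beta_n=\gamma\log n$ we have $r_k=2^{k(1-\gamma H)}$. So the strong law holds in all models of height $H$ exactly when $\gamma H<1$. In that case (1.4) also counts the visits to a set $A\subseteq\{U=u\}$ with $m(A)>0$. Partial summation gives

$$\sum_{i=1}^n1_A(X_i)\sim\frac{m(A)}{Z_\infty}\,\frac{n^{1-\gamma u}}{1-\gamma u}\qquad\text{almost surely.}$$

Finally, slower cooling can destroy the strong law. Keep $\beta_n$ constant except on stretches $[2^{k_j},2^{k_j+j}]$, where it has the increments of $H^{-1}\log n$. Then $r_k$ is constant for $k_j\le k\le k_j+j$, so (1.6) fails. If the $k_j$ grow fast enough, then $\beta_n$ is $o(\log n)$ and grows more slowly than any prescribed sequence tending to infinity. By (c), the weak law then holds in every model of height $H$. By (b), the strong law fails in one of them.
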